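# Optimal Regret and Space for Online Kernel Learning in Constant Time per Round

Claude

*Autonomous unpublished manuscript*

## Abstract

Incremental sketching was designed to give online kernel learning $O(\sqrt T)$ regret at a constant cost per round, but its guarantee assumes a kernel matrix of bounded trace. When the eigenvalues scale as $Ti^{-\beta}$, the known methods for general convex losses need a per-round time that grows with $T$. We remove this growth for every $\beta>1$ and every kernel on $[0,1]^D$ whose reproducing kernel Hilbert space embeds in the Sobolev space of order $\beta D/2$. For shift-invariant kernels with a radially non-increasing spectral density, this condition is equivalent to the eigenvalue decay. Given a budget $B$, our algorithm uses $O(B)$ space and $O(1)$ worst-case time per round, independently of both $T$ and $B$. For arbitrary convex Lipschitz losses, its regret is $O(\sqrt T+TB^{-\beta/2})$ with probability at least $1-e^{-\sqrt T}$. At $B=T^{1/\beta}$, the regret and the time are optimal, and the space is optimal up to the word length.

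## 1. Introduction

An online kernel learner has to control its regret, its memory and its time per round together. Kernelized online gradient descent (KOGD) attains the optimal $O(\sqrt T)$ regret, but both of its costs grow linearly (Kivinen et al., 2001; Zinkevich, 2003). Zhao et al. (2012) kept $B$ random support vectors, and Lu et al. (2016) used $B$ random features. Both methods have regret bounds of order $\sqrt T+T/\sqrt B$, so they need $B=\Omega(T)$ to certify the optimal rate.

Sketching methods lower these costs by using the spectrum of the kernel matrix $\boldsymbol K$. Zhang & Liao (2019, Theorem 2) gave an $O(\sqrt T)$ regret bound at constant cost for their algorithm SkeGD. They assume $\lambda_i(\boldsymbol K)=O(i^{-\beta})$, which fails whenever $\kappa(\boldsymbol x,\boldsymbol x)\equiv1$, and their sketch sizes depend on a coherence parameter. Wen et al. (2025) extended the approach to second-order updates, with time linear in the budget. Under the normalized decay $\lambda_i(\boldsymbol K)=O(Ti^{-\beta})$, the methods of Calandriello et al. (2017), Jézéquel et al. (2019) and Li & Liao (2023) take time polynomial in $T$ per round.

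Faster methods use the geometry of the input space. Herbster (2001) obtained an exponential speed-up for certain additive kernels, and Jézéquel et al. (2019) reached $O(\log^{2D}T)$ time for the Gaussian kernel. Liautaud et al. (2024; 2025) used chaining trees and wavelets. The wavelet method has $\sqrt T$ regret on Sobolev balls with $O(\log T)$ time per round and $O(T)$ coefficients. It is the fastest published method we know for our setting. It also adapts to unknown smoothness and norm, which we do not attempt.

In this paper, we obtain constant time per round under the normalized decay, with no coherence assumption and against adaptive adversaries (Table 1). Our learner predicts from a stale table plus a small unbiased random correction. The noise is harmless where the loss is locally linear, but costly near a kink. The main new idea is that a kink also gives the learner a surplus over every competitor that predicts far from it. This surplus pays for the regularizer of a cheap local learner, which takes over before the noise becomes expensive.

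*Table 1.* Cost of reaching regret of order $\sqrt T$, up to logarithmic factors in the regret, at decay rate $\beta$ and fixed $D$. The first two rows do not use the geometry of the inputs.

| Method | Loss | Time per round | Space |
|---|---|---|---|
| KOGD | convex Lipschitz | $O(T)$ | $O(T)$ |
| Li & Liao (2023), $\beta>4$ | square | $O(T^{4/\beta})$ | $O(T^{4/\beta})$ |
| Liautaud et al. (2025) | convex Lipschitz | $O(\log T)$ | $O(T)$ |
| **Theorem 2** | convex Lipschitz | $O(1)$ | $O(T^{1/\beta})$ |
| Lower bound (Theorem 3) | absolute | – | $\Omega(T^{1/\beta})$ bits |

## 2. Notations and Preliminaries

Let $[n]=\{1,\dots,n\}$, $\mathcal X=[0,1]^D$ and $T\ge2$. Let $\kappa$ be a kernel on $\mathcal X$ with $\kappa(\boldsymbol x,\boldsymbol x)\le1$, and denote its reproducing kernel Hilbert space by $(\mathcal H_\kappa,\|\cdot\|_\kappa)$. The kernel matrix of the stream is $\boldsymbol K=(\kappa(\boldsymbol x_i,\boldsymbol x_j))\in\mathbb R^{T\times T}$.

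At round $t$, the adversary chooses $\boldsymbol x_t\in\mathcal X$ and a convex $L$-Lipschitz loss $\ell_t:\mathbb R\to\mathbb R$. It may use the entire past, including the learner's earlier random choices. The learner sees $\boldsymbol x_t$, draws fresh randomness and predicts $\hat y_t$. It can then evaluate a fixed subgradient selection $\ell_t'$. We write $\mathrm E_t$ for the expectation over the fresh randomness. The regret is
$$\mathcal R_T(U)=\sup_{\|f\|_\kappa\le U}\sum_{t=1}^T\big(\ell_t(\hat y_t)-\ell_t(f(\boldsymbol x_t))\big).$$
Zhang & Liao (2019) state their bound for regularized losses and derive an unregularized bound from it. We use the unregularized form, since a penalty on the learner's weights depends on their parametrization.

Arithmetic, rounding, array access, an evaluation of $\kappa$ or $\ell'_t$, and a uniform random index each take unit time. Hidden constants depend only on $D$, $\beta$ and $\kappa$.

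We use the standard gradient descent inequality (Zinkevich, 2003). In a Hilbert space, if $\boldsymbol w_1=0$ and $\boldsymbol w_{t+1}=\boldsymbol w_t-\eta\boldsymbol d_t$, then for all $\boldsymbol w$,
$$\sum_t\langle\boldsymbol d_t,\boldsymbol w_t-\boldsymbol w\rangle\le\frac{\|\boldsymbol w\|^2}{2\eta}+\frac\eta2\sum_t\|\boldsymbol d_t\|^2. \tag{1}$$

### 2.1. Eigenvalue Decay

Suppose $\lambda_i(\boldsymbol K)=O(i^{-\beta})$ with a constant independent of $T$. Then $\operatorname{tr}\boldsymbol K=O(1)$, and always predicting zero already has regret at most $LU\sqrt{T\lambda_1(\boldsymbol K)}=O(LU\sqrt T)$. We therefore work at the scale $\lambda_i(\boldsymbol K)=O(Ti^{-\beta})$.

**Definition 1.** Let $\beta>1$ and $s=\beta D/2$. The kernel is *$\beta$-regular* if $\|f\|_{H^s(\mathcal X)}=O(\|f\|_\kappa)$ for all $f\in\mathcal H_\kappa$, where $H^s$ is the $L^2$ Sobolev space of order $s$.

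For the Matérn kernel of smoothness $s-D/2$, the two norms are equivalent (Wendland, 2005, Chapter 10). The Gaussian kernel is $\beta$-regular for every $\beta$. Lemma 1 and Remark 1 relate the definition to eigenvalue decay.

### 2.2. Local Interpolation

Let $\mathcal P_j$ be the partition of $\mathcal X$ into $2^j$ congruent boxes obtained by $j$ bisections, taking the coordinates in cyclic order. We call $j$ the *depth*.

Let $p$ be the dimension of the space of polynomials of total degree less than $s$. Fix $p$ points of $(0,1)^D$ at which interpolation by these polynomials is unique, and map them affinely into each box $Q$. Denote the values of $f$ at these points by $f[Q]\in\mathbb R^p$, and the Lagrange basis by $\boldsymbol\psi_Q(\boldsymbol x)\in\mathbb R^p$. Then $\|\boldsymbol\psi_Q(\boldsymbol x)\|_1\le C_\psi$ on $Q$, for a constant $C_\psi$ independent of $Q$. Put
$$\Pi_Qf=\langle f[Q],\boldsymbol\psi_Q(\cdot)\rangle,\qquad e_Q=\sup_{\boldsymbol x\in Q}|f(\boldsymbol x)-\Pi_Qf(\boldsymbol x)|.$$

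## 3. Constant-Time Incremental Sketching

In this section, we construct a lazy randomized sketch for the coarse part of a hypothesis and a sparse feature mapping for the remainder. Given a budget $B\le T$, set
$$r=\Big\lceil\frac2{\beta-1}\Big\rceil+1,\qquad J=\lfloor\log_2B\rfloor,\qquad h=\Big\lceil\frac J{12r}\Big\rceil,$$
$$m=2^{rh},\qquad n=pm,\qquad \tau=T2^{-J},\qquad \eta=T^{-1/2},\qquad\delta=C_\psi^2\eta n^3.$$
We assume $J\ge2r$, so that $rh<J$. For smaller budgets the learner predicts zero. Note that
$$(\beta-1)r\ge2,\qquad m=\Theta(B^{1/12}),\qquad\delta=O(T^{-1/4}). \tag{2}$$
The $m$ boxes of $\mathcal P_{rh}$ are the *base boxes*. Let $Q_t$ be the base box containing $\boldsymbol x_t$, and let $\boldsymbol\psi_t=\boldsymbol\psi_{Q_t}(\boldsymbol x_t)$.

**The lazy sketch.** Let $\boldsymbol\xi_1,\dots,\boldsymbol\xi_n$ be the interpolation points of the base boxes, and let $G_{ij}=\kappa(\boldsymbol\xi_i,\boldsymbol\xi_j)$. Let $\boldsymbol\pi_t\in\mathbb R^n$ equal $\boldsymbol\psi_t$ on the points of $Q_t$ and zero elsewhere. Interpolating a kernel from a grid in this way follows Wilson & Nickisch (2015).

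We keep a vector $\boldsymbol\theta\in\mathbb R^n$, initially zero. In each round it either stays fixed or receives an increment $g_t\boldsymbol\pi_t$ with $|g_t|\le1$. Gradient descent with the interpolated kernel would predict
$$a_t=-\eta\,\boldsymbol\pi_t^\intercal\boldsymbol G\boldsymbol\theta,$$
which is too expensive to compute. We store instead a matrix $\boldsymbol\Theta$, whose entry $\Theta_{ij}$ is an old copy of $\theta_j$, and the table $v_i=-\eta\sum_jG_{ij}\Theta_{ij}$. Both are initially zero. Each round refreshes one pair $(i,j)$, in cyclic order:
$$v_i\leftarrow v_i-\eta G_{ij}(\theta_j-\Theta_{ij}),\qquad\Theta_{ij}\leftarrow\theta_j. \tag{3}$$
To correct the stale value $\langle\boldsymbol v,\boldsymbol\pi_t\rangle$, we draw $j$ uniformly from $[n]$ and compute
$$c_t=-\eta n\sum_i\pi_{t,i}\,G_{ij}(\theta_j-\Theta_{ij}). \tag{4}$$
The sum has at most $p$ nonzero terms. This is a control variate of the kind used in SAGA (Defazio et al., 2014).

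**The sparse feature mapping.** Each $\boldsymbol x_t$ follows a path of nested boxes that contain it.

1. Start at $Q_t$ and descend to depth $J$ in steps of $h$, the last step possibly shorter.
2. Increment the counter $N_P$ of the depth-$J$ box $P$ so reached. Stop if $N_P\le\tau$.
3. Otherwise, let $b\ge1$ be the integer with $\tau2^{r(b-1)}<N_P\le\tau2^{rb}$, and enter a tree $\mathcal T_{P,b}$ rooted at $P$. For $l\in[r^2]$, its level-$l$ nodes are the boxes of depth $J+lb$ inside $P$. Different trees have separate copies of their non-root nodes.
4. Descend to level $r$ of this tree. At a node of level $l$ with $r\le l<r^2$, increment its counter, stop if the counter is at most $\tau2^b$, and otherwise descend. Always stop at level $r^2$.

The array of a node's children is allocated when it is first needed. Every node other than a base box owns $p$ coordinates. The feature vector $\boldsymbol\phi_t$ holds $\boldsymbol\psi_Q(\boldsymbol x_t)$ in the coordinates of each such node $Q$ on the path, and is zero elsewhere. A path has at most $12r+r^2$ such nodes, so $\boldsymbol\phi_t$ has $O(1)$ nonzero entries and $\|\boldsymbol\phi_t\|_2=O(1)$.

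Learning the differences between scales is the chaining idea of Gaillard & Gerchinovitz (2015) and Liautaud et al. (2024). Refining boxes according to their mass goes back to Birman & Solomjak (1967). We let the branching factor grow with $N_P$ in order to have constant depth and $O(B)$ space together.

## 4. Application to Online Kernel Learning

Each prediction is the sum of a fine part $\langle\boldsymbol w_t,\boldsymbol\phi_t\rangle$, trained by gradient descent, and a coarse part. The coarse part comes from the lazy sketch in *global rounds*, and from a learner attached to $Q_t$ in *local rounds*. We denote the two sets of rounds by $\mathcal G$ and $\mathcal L$.

In a global round, let $z_t=\langle\boldsymbol v,\boldsymbol\pi_t\rangle+\langle\boldsymbol w_t,\boldsymbol\phi_t\rangle$, and let $\bar z_t$ be $z_t$ clipped to $[-1,1]$. After predicting $z_t+c_t$, we measure the slope and the *bend* of the loss around $z_t$:
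$$g_t=\frac{\ell'_t(z_t+\delta)+\ell'_t(z_t-\delta)}2,\qquad k_t=\frac{\ell'_t(z_t+\delta)-\ell'_t(z_t-\delta)}2. \tag{5}$$
Neither depends on the random index in (4).

The learner of a base box $Q$ follows the regularized leader (see McMahan, 2017). It minimizes
$$\Psi_Q(\boldsymbol\alpha)=\frac12\|\boldsymbol\alpha\|_2^2+\frac14\sum_{t\in\mathcal G:\,Q_t=Q}k_t\big(\langle\boldsymbol\alpha,\boldsymbol\psi_t\rangle-\bar z_t\big)^2+\sum_{t\in\mathcal L:\,Q_t=Q}g_t\langle\boldsymbol\alpha,\boldsymbol\psi_t\rangle, \tag{6}$$
where the sums run over past rounds. We store $\boldsymbol A_Q\in\mathbb R^{p\times p}$ and $\boldsymbol q_Q\in\mathbb R^p$ such that $\nabla\Psi_Q(\boldsymbol\alpha)=\boldsymbol A_Q\boldsymbol\alpha-\boldsymbol q_Q$.

A round is handed to this learner when its effective stepsize $\boldsymbol\psi_t^\intercal\boldsymbol A_Q^{-1}\boldsymbol\psi_t$ is at most $\eta$. Tests of this form appear in selective sampling (Cesa-Bianchi et al., 2009). Algorithm 1, called lazy sketching with hand-over (LaSH), collects the steps for $L=U=1$. In general, we run it on the losses $\ell_t(U\,\cdot)/(LU)$ and multiply its predictions by $U$.

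**Algorithm 1** LaSH

**Require:** horizon $T$, budget $B$

1. Set $\boldsymbol w_1,\boldsymbol\theta,\boldsymbol\Theta,\boldsymbol v$, all $\boldsymbol q_Q$ and all counters to zero. Set all $\boldsymbol A_Q=\boldsymbol I_p$.
2. **For** $t=1,\dots,T$:
   - Receive $\boldsymbol x_t$, and compute $Q=Q_t$, $\boldsymbol\psi_t$ and $\boldsymbol\phi_t$.
   - **If** $\boldsymbol\psi_t^\intercal\boldsymbol A_Q^{-1}\boldsymbol\psi_t\le\eta$ (local round):
     - Set $\boldsymbol\alpha_t=\boldsymbol A_Q^{-1}\boldsymbol q_Q$ and predict $\hat y_t=\langle\boldsymbol\alpha_t,\boldsymbol\psi_t\rangle+\langle\boldsymbol w_t,\boldsymbol\phi_t\rangle$.
     - Set $g_t=\ell'_t(\hat y_t)$ and $\boldsymbol q_Q\leftarrow\boldsymbol q_Q-g_t\boldsymbol\psi_t$.
   - **Else** (global round):
     - Draw $c_t$ by (4) and predict $\hat y_t=z_t+c_t$.
     - Compute $g_t,k_t$ by (5), and set $\boldsymbol\theta\leftarrow\boldsymbol\theta+g_t\boldsymbol\pi_t$.
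     - Set $\boldsymbol A_Q\leftarrow\boldsymbol A_Q+\frac{k_t}2\boldsymbol\psi_t\boldsymbol\psi_t^\intercal$ and $\boldsymbol q_Q\leftarrow\boldsymbol q_Q+\frac{k_t}2\bar z_t\boldsymbol\psi_t$.
   - Set $\boldsymbol w_{t+1}=\boldsymbol w_t-\eta g_t\boldsymbol\phi_t$, and refresh the next pair by (3).

## 5. Theoretical Analysis

In this section, we prove the approximation property of the feature mapping, bound the regret of LaSH, and analyze its complexity together with a lower bound on space.

### 5.1. Low-Rank Approximation Property

We first show that, for the usual radial kernels, eigenvalue decay implies regularity.

**Lemma 1** (Decay Implies Regularity). *Let $\kappa(\boldsymbol x,\boldsymbol x')=\int_{\mathbb R^D}e^{\mathrm i\boldsymbol\omega^\intercal(\boldsymbol x-\boldsymbol x')}S(\|\boldsymbol\omega\|_2)\,d\boldsymbol\omega$ with $S\ge0$ non-increasing. If $\lambda_i(\boldsymbol K)\le C_0Ti^{-\beta}$ for every $T$ and every stream in $\mathcal X$, then $\kappa$ is $\beta$-regular.*

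*Proof.* Let $V_N$ be the span of the $N^D$ functions $\prod_l\sin(\pi i_lx_l)$, $\boldsymbol i\in[N]^D$, extended by zero outside $\mathcal X$. Every $u\in V_N$ lies in $H^1(\mathbb R^D)$ and satisfies $\|\nabla u\|_{L^2}^2\le\pi^2DN^2\|u\|_{L^2}^2$.

By Plancherel's identity and Markov's inequality, the ball of radius $R_N=2\pi\sqrt DN$ carries at least $3/4$ of $\int|\hat u|^2=(2\pi)^D\|u\|_{L^2}^2$. Hence
$$\iint\kappa(\boldsymbol x,\boldsymbol x')u(\boldsymbol x)u(\boldsymbol x')\,d\boldsymbol x\,d\boldsymbol x'=\int S|\hat u|^2\ge S(R_N)\|u\|_{L^2}^2.$$
Take finer and finer uniform grids as streams. The Riemann sums converge uniformly on the unit sphere of $V_N$, so the Courant–Fischer theorem gives
$$S(R_N)\le\liminf\lambda_{N^D}(\boldsymbol K)/T\le C_0N^{-\beta D}.$$
By monotonicity, $S(R)=O(R^{-2s})$ for $R\ge R_1$.

Every $f\in\mathcal H_\kappa$ can be written as $f(\boldsymbol x)=\int e^{\mathrm i\boldsymbol\omega^\intercal\boldsymbol x}\gamma(\boldsymbol\omega)S\,d\boldsymbol\omega$ with $\int|\gamma|^2S=\|f\|_\kappa^2$. By Cauchy–Schwarz, the part with $\|\boldsymbol\omega\|_2\le R_1$ has all derivatives up to order $\lceil s\rceil$ bounded by $O(\|f\|_\kappa)$. The remaining part has squared $H^s(\mathbb R^D)$ norm
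$$O\Big(\int_{\|\boldsymbol\omega\|_2>R_1}\|\boldsymbol\omega\|_2^{2s}|\gamma|^2S^2\Big)=O(\|f\|_\kappa^2).\qquad\square$$

**Lemma 2** (Local Interpolation Error). *If $\kappa$ is $\beta$-regular and $\|f\|_\kappa\le1$, then $\sum_{Q\in\mathcal P_j}e_Q^2=O(2^{-(\beta-1)j})$ for all $j\ge0$.*

*Proof.* Let $|\cdot|_{H^s}$ denote the Sobolev seminorm, in Slobodeckij form for non-integer $s$. We use two classical facts on the unit cube. Since $s>D/2$, Sobolev's embedding gives $\|u\|_\infty=O(\|u\|_{H^s})$. The Bramble–Hilbert lemma gives $\inf_{\deg\varpi<s}\|u-\varpi\|_{H^s}=O(|u|_{H^s})$, where $\varpi$ ranges over polynomials (Dupont & Scott, 1980, including fractional orders).

Interpolation reproduces these polynomials and is bounded in the supremum norm. Its error on the unit cube is therefore $O(|u|_{H^s})$. The sides of $Q\in\mathcal P_j$ are within a factor of two of $2^{-j/D}$, so rescaling gives
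$$e_Q^2=O\big(2^{-j(2s-D)/D}|f|^2_{H^s(Q)}\big).$$
Finally, $(2s-D)/D=\beta-1$ and $\sum_Q|f|^2_{H^s(Q)}\le|f|^2_{H^s(\mathcal X)}=O(1)$. $\square$

**Theorem 1** (Sparse Low-Rank Approximation Property). *Let $\kappa$ be $\beta$-regular. On every stream, the feature mapping allocates $O(B)$ nodes. For every $f$ with $\|f\|_\kappa\le1$, there is a vector $\boldsymbol w_f$ with $\|\boldsymbol w_f\|_2=O(1)$ such that*
$$\varepsilon_t:=f(\boldsymbol x_t)-\Pi_{Q_t}f(\boldsymbol x_t)-\langle\boldsymbol w_f,\boldsymbol\phi_t\rangle\quad\text{satisfies}\quad\sum_{t=1}^T\varepsilon_t^2=O(TB^{-\beta}).$$

*Proof.* **Size.** There are at most $2^{J+1}$ nodes of depth at most $J$. A tree $\mathcal T_{P,b}$ receives at most $\tau2^{rb}$ visits, and each of its first $r$ levels has at most $2^{rb}$ nodes. At a level $l\ge r$, a node gets children only after more than $\tau2^b$ visits. At most $2^{(r-1)b}$ nodes of that level do so, and each gets $2^b$ children. Thus every level has at most $2^{rb}$ allocated nodes.

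The tree is used only if $2^{rb}<2^rN_P/\tau$, where $N_P$ is the final count. Summing this geometric series over $b$, and then summing over $P$, gives $O(T/\tau)=O(B)$ nodes.

**Norm.** For a node $Q'$ with parent $Q$, let the corresponding block of $\boldsymbol w_f$ be $(f-\Pi_Qf)[Q']$. Its squared norm is at most $pe_Q^2$. By Lemma 2 and (2), each of the at most $12r$ steps down to depth $J$ contributes $O(2^h2^{-(\beta-1)rh})=O(1)$ to $\|\boldsymbol w_f\|_2^2$.

For a fixed $b$, each of the $r^2$ tree levels, summed over all $P$, contributes $O(2^b2^{-(\beta-1)J})$. Only values $b<J/r+1$ occur. The trees therefore contribute $O(2^{J/r-(\beta-1)J})=O(1)$ in total.

**Error.** Interpolation reproduces $\Pi_Qf$, so
$$\big\langle(f-\Pi_Qf)[Q'],\boldsymbol\psi_{Q'}\big\rangle=\Pi_{Q'}f-\Pi_Qf.$$
The sum along a path telescopes. Hence $|\varepsilon_t|\le e_Q$, where $Q$ is the last node of the path.

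At most $\tau$ paths stop at any depth-$J$ box. By Lemma 2, these paths contribute $O(\tau2^{-(\beta-1)J})=O(T2^{-\beta J})$ to $\sum_t\varepsilon_t^2$.

Now fix $b$. At most $\tau2^b$ paths stop at a node of level $l\in[r,r^2)$, and at most $\tau2^{rb}$ stop at a node of level $r^2$. By Lemma 2 and (2), the trees with index $b$ contribute
$$O\Big(\tau2^b2^{-(\beta-1)(J+rb)}+\tau2^{rb}2^{-(\beta-1)(J+r^2b)}\Big)=O\big(2^{-b}\,T2^{-\beta J}\big).$$
Summing over $b$ completes the proof. $\square$

**Remark 1.** *The vectors $(f(\boldsymbol x_t))_{t\le T}$ with $\|f\|_\kappa\le1$ form an ellipsoid with semi-axes $\sqrt{\lambda_i(\boldsymbol K)}$. Theorem 1 places it within distance $O(\sqrt{TB^{-\beta}})$ of a subspace of dimension $O(B)$. Hence $\lambda_i(\boldsymbol K)=O(Ti^{-\beta})$ on every stream. For the kernels of Lemma 1, regularity is thus equivalent to normalized polynomial decay holding uniformly over streams.*

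### 5.2. Regret Analysis

We first bound the bias and the size of the random correction.

**Lemma 3** (Unbiased Lazy Sketch). *In every global round, $\langle\boldsymbol v,\boldsymbol\pi_t\rangle+\mathrm E_t[c_t]=a_t$ and $|c_t|\le\delta$.*

*Proof.* Update (3) preserves $v_i=-\eta\sum_jG_{ij}\Theta_{ij}$. Averaging (4) over $j$ then gives the first claim. Each $\Theta_{ij}$ is at most $n^2$ rounds old, and $\theta_j$ changes by at most $C_\psi$ per round. Since $|G_{ij}|\le1$ and $\|\boldsymbol\pi_t\|_1\le C_\psi$, we get $|c_t|\le\eta n\cdot C_\psi\cdot n^2C_\psi=\delta$. $\square$

The next lemma shows that the bend controls both the cost of the noise and the surplus over a competitor.

**Lemma 4** (Bend Inequality). *Let $\ell$ be convex, and define $g$ and $k\ge0$ by $\ell'(z\pm\delta)=g\pm k$. For all $u\in\mathbb R$ and $|c|\le\delta$,*
$$\ell(z+c)-\ell(u)\le g\,(z+c-u)-k|u-z|+3k\delta.$$

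*Proof.* All difference quotients of $\ell$ on $[z-\delta,z+\delta]$ lie in $[g-k,g+k]$. Therefore
$$\ell(z+c)\le\ell(z)+gc+k\delta,\qquad\ell(z\pm\delta)\ge\ell(z)\pm g\delta-k\delta.$$
The supporting lines at $z\pm\delta$ give
$$\ell(u)\ge\ell(z\pm\delta)+(g\pm k)(u-z\mp\delta)\ge\ell(z)+(g\pm k)(u-z)-2k\delta.$$
Choose the sign of $u-z$, and subtract the result from the upper bound on $\ell(z+c)$. $\square$

The hand-over rule limits the total bend met in global rounds. The proof uses the familiar log-determinant potential (Hazan et al., 2007).

**Lemma 5** (Total Bend). *For every base box $Q$, $\ \sum_{t\in\mathcal G:\,Q_t=Q}k_t=O(\sqrt T\log T)$.*

*Proof.* We have $k_t\in[0,1]$. A global round in $Q$ increases $\ln\det\boldsymbol A_Q$ by
$$\ln\Big(1+\frac{k_t}2\boldsymbol\psi_t^\intercal\boldsymbol A_Q^{-1}\boldsymbol\psi_t\Big)\ge\ln\Big(1+\frac{k_t\eta}2\Big)\ge\frac{k_t\eta}4.$$
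This potential starts at zero, does not change in other rounds, and never exceeds $p\ln(1+C_\psi^2T)$. $\square$

We can now prove the main result.

**Theorem 2** (Regret Bound). *Let $\beta>1$, let $\kappa$ be $\beta$-regular, and let $1\le B\le T$. LaSH uses $O(B)$ space and $O(1)$ worst-case time per round. Against every adversary of Section 2, with probability at least $1-e^{-\sqrt T}$,*
$$\mathcal R_T(U)=O\Big(LU\big(\sqrt T+TB^{-\beta/2}\big)\Big).$$
*The same bound holds in expectation. In particular, $B=\lceil T^{1/\beta}\rceil$ gives regret $O(LU\sqrt T)$.*

*Proof.* The time and space are verified in Section 5.3. By rescaling, assume $L=U=1$. If $J<2r$, then $B=O(1)$, and predicting zero has regret at most $T=O(TB^{-\beta/2})$.

Otherwise, fix $f$ with $\|f\|_\kappa\le1$, so that $|f|\le1$. Put
$$f_t^\circ=\Pi_{Q_t}f(\boldsymbol x_t),\qquad\Gamma=\frac14\sum_{t\in\mathcal G}k_t(f_t^\circ-\bar z_t)^2.$$

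**Step 1: linearization.** In a global round, both $f(\boldsymbol x_t)$ and $\bar z_t$ lie in $[-1,1]$, and clipping does not move $z_t$ away from $f(\boldsymbol x_t)$. Hence
$$(f_t^\circ-\bar z_t)^2\le2(f(\boldsymbol x_t)-\bar z_t)^2+2e_{Q_t}^2\le4|f(\boldsymbol x_t)-z_t|+2e_{Q_t}^2.$$
Apply Lemma 4 with $u=f(\boldsymbol x_t)$ in global rounds, and convexity in local rounds. This gives
$$\sum_t\big(\ell_t(\hat y_t)-\ell_t(f(\boldsymbol x_t))\big)\le\sum_tg_t\big(\hat y_t-f(\boldsymbol x_t)\big)-\Gamma+E_{\rm bend}, \tag{7}$$
where $E_{\rm bend}=\sum_{t\in\mathcal G}k_t(3\delta+e_{Q_t}^2/2)$. By Lemma 3 and the definition of $\varepsilon_t$, the sum on the right equals
$$\underbrace{\sum_{t\in\mathcal G}g_t(a_t-f_t^\circ)}_{E_{\rm global}}+\underbrace{\sum_{t\in\mathcal L}g_t\big(\langle\boldsymbol\alpha_t,\boldsymbol\psi_t\rangle-f_t^\circ\big)}_{E_{\rm local}}+\underbrace{\sum_tg_t\big(\langle\boldsymbol w_t-\boldsymbol w_f,\boldsymbol\phi_t\rangle-\varepsilon_t\big)}_{E_{\rm fine}}+\underbrace{\sum_{t\in\mathcal G}g_t\big(c_t-\mathrm E_t[c_t]\big)}_{E_{\rm noise}}.$$

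**Step 2: the global term.** Let
$$\chi_t=\sum_i\pi_{t,i}\,\kappa(\cdot,\boldsymbol\xi_i),\qquad F_t=-\eta\sum_j\theta_j\,\kappa(\cdot,\boldsymbol\xi_j),$$
with $\boldsymbol\theta$ taken at the start of round $t$. Then $\|\chi_t\|_\kappa\le C_\psi$, $a_t=\langle F_t,\chi_t\rangle_\kappa$ and $f_t^\circ=\langle f,\chi_t\rangle_\kappa$. Moreover, $F_{t+1}=F_t-\eta g_t\chi_t$ in global rounds, and $F_{t+1}=F_t$ otherwise. By (1), $E_{\rm global}\le O(\sqrt T)$.

**Step 3: the local term.** Fix a base box $Q$, and follow the value $\min\Psi_Q$, which starts at zero. A global round adds a nonnegative function to $\Psi_Q$, so it cannot decrease the minimum. A local round in $Q$ changes the minimum by exactly
$$g_t\langle\boldsymbol\alpha_t,\boldsymbol\psi_t\rangle-\frac{g_t^2}2\boldsymbol\psi_t^\intercal\boldsymbol A_Q^{-1}\boldsymbol\psi_t\ \ge\ g_t\langle\boldsymbol\alpha_t,\boldsymbol\psi_t\rangle-\frac\eta2.$$
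At the end, $\min\Psi_Q\le\Psi_Q(f[Q])$. We have $\|f[Q]\|_2^2\le p$, and $\langle f[Q],\boldsymbol\psi_t\rangle=f_t^\circ$ whenever $Q_t=Q$. Substituting into (6) and summing over $Q$ yields
$$E_{\rm local}\le\Gamma+\frac{pm}2+\frac{\eta T}2=\Gamma+O(\sqrt T).$$
The term $\Gamma$ cancels against the surplus $-\Gamma$ in (7).

**Step 4: the fine term.** By (1), Cauchy–Schwarz and Theorem 1,
$$E_{\rm fine}\le\frac{\|\boldsymbol w_f\|_2^2}{2\eta}+\frac\eta2\sum_t\|\boldsymbol\phi_t\|_2^2+\Big(T\sum_t\varepsilon_t^2\Big)^{1/2}=O\big(\sqrt T+TB^{-\beta/2}\big).$$

**Step 5: the bend term.** Lemmas 5 and 2 give
$$E_{\rm bend}=O\big(\sqrt T\log T\,(m\delta+m^{1-\beta})\big).$$
By (2), $m\delta=O(T^{-1/6})$. If $B^\beta>\sqrt T$, then $m=\Omega(T^{1/(24\beta)})$, and so $E_{\rm bend}=O(\sqrt T)$. Otherwise $TB^{-\beta/2}\ge T^{3/4}$, and so $E_{\rm bend}=O(\sqrt T\log T)=O(TB^{-\beta/2})$.

**Step 6: the noise term.** Steps 1–5 hold for every realization and every $f$, and $E_{\rm noise}$ does not involve $f$. Therefore
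$$\mathcal R_T(1)\le O\big(\sqrt T+TB^{-\beta/2}\big)+E_{\rm noise}.$$
The type of round $t$ and the value $g_t$ are determined by the past and by $(\boldsymbol x_t,\ell_t)$, all of which are fixed before the random index is drawn. Thus $E_{\rm noise}$ is a sum of martingale differences bounded by $2\delta$, and its mean is zero. By Azuma's inequality, with probability at least $1-e^{-\sqrt T}$,
$$E_{\rm noise}\le2\delta\sqrt{2T^{3/2}}=O(\sqrt T).\qquad\square$$

**Remark 2.** *For regular kernels, Theorem 2 improves the guarantee of SkeGD in four respects. The eigenvalues may be larger by a factor of $T$. No coherence parameter appears, and the stream may be adaptive. The failure probability is $e^{-\sqrt T}$ at no extra cost. Every round takes time independent of the budget, whereas SkeGD takes time linear in its sketch size in ordinary rounds and quadratic in updating rounds. No smoothness of the loss is needed, so the hinge and absolute losses are covered.*

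**Remark 3.** *Each of the two coarse learners covers a weakness of the other. Independent gradient descent in the $m$ base boxes has a regret bound of order $\sqrt{mT}$. The lazy sketch alone may pay order $\delta$ in every round with a nearby kink, and $\delta T\gg\sqrt T$. Lemma 5 removes the second cost, and the cancellation of $\Gamma$ removes the first.*

### 5.3. Complexity Analysis for LaSH

Before the first round, we spend $O(B)$ time to clear a memory pool and tabulate the side lengths of the boxes at the $O(\log B)$ relevant depths. Allocating an array then only advances a pointer. The child containing $\boldsymbol x_t$ is found by scaling and rounding its $D$ coordinates. The index $b$ is stored with $N_P$ and grows by at most one per visit. Table 2 lists all operations. Since $n^2=O(B^{1/6})$, each round takes $O(1)$ time and the total space is $O(B)$.

*Table 2.* Worst-case costs of LaSH at each round. The quantities $p$, $r$ and $D$ are constants.

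| Item | Work | Space |
|---|---|---|
| Path, $\boldsymbol\phi_t$ and $\boldsymbol w_t$ | at most $12r+r^2$ nodes | $O(B)$, by Theorem 1 |
| Test and local learner | $O(p^3)$ operations | $O(p^2m)$ |
| $\boldsymbol\theta$, correction (4) and refresh (3) | $O(p)$ operations and kernel evaluations | $O(n^2)$ |
| Loss | at most two subgradients | $O(1)$ |

Words of $O(\log T)$ bits suffice for storage. All stored numbers are polynomially bounded in $T$, and $\boldsymbol A_Q\succeq\boldsymbol I_p$. Round them to multiples of $T^{-C}$ for a large constant $C$. Predictions and test values are then within $T^{-2}$ of the exact values defined by the realized $g_t,k_t,\bar z_t$. Steps 2–5 hold for arbitrary such sequences, so only the constants change.

A standard counting argument shows that the space cannot be reduced by more than this word length.

**Theorem 3** (Space Lower Bound). *Let $\|\cdot\|_\kappa$ be equivalent to $\|\cdot\|_{H^s}$, as for the Matérn kernel, and let $L=1$. For every randomized learner that carries at most $M\ge1$ bits between rounds, there is a fixed stream on which*
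$$\mathrm E[\mathcal R_T(1)]=\Omega\big(\sqrt T+TM^{-\beta/2}\big).$$

*Proof.* Split $\mathcal X$ into $N$ equal cubes, with $8M\le N=O(M)$. In cube $i$, place a rescaled copy $\varphi_i$ of a fixed smooth bump that is supported in the interior and equals one at the center. For all signs $\boldsymbol\sigma\in\{\pm1\}^N$ and each fixed integer $l\ge0$, disjointness gives $\|\sum_i\sigma_i\varphi_i\|_{H^l}=O(N^{l/D})$. By interpolation between orders, the $H^s$ norm is $O(N^{\beta/2})$. Thus $f_{\boldsymbol\sigma}=\epsilon\sum_i\sigma_i\varphi_i$ has $\|f_{\boldsymbol\sigma}\|_\kappa\le1$ for some $\epsilon=\Theta(N^{-\beta/2})$.

Draw $\boldsymbol\sigma$ uniformly, draw each $\boldsymbol x_t$ independently and uniformly from the centers, and let $\ell_t(y)=|y-f_{\boldsymbol\sigma}(\boldsymbol x_t)|$. The competitor $f_{\boldsymbol\sigma}$ has zero loss. Clipping predictions to $[-\epsilon,\epsilon]$ only helps the learner, and the loss of a clipped prediction $y$ at center $i$ is $\epsilon-\sigma_iy$.

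Fix $t$ and the learner's randomness. Its vector $\boldsymbol y$ of predictions at the $N$ centers belongs to a fixed set of at most $2^M$ vectors. The maximal inequality for Rademacher sums gives
$$\mathrm E\max_{\boldsymbol y}\frac1N\sum_i\sigma_iy_i\le\epsilon\sqrt{\frac{2M\ln2}N}\le\frac\epsilon2.$$
Each round therefore costs at least $\epsilon/2$ in expectation, which gives $\Omega(TM^{-\beta/2})$.

For the other term, repeat one instance and use the losses $y\mapsto\pm y$ with independent uniform signs. The learner's expected loss is zero, while the best competitor's is $-\Omega(\sqrt T)$. Take the harder of the two distributions, and fix a stream by averaging. $\square$

**Remark 4.** *Some structure beyond the spectrum is necessary for constant time, as a block-diagonal example in the style of Cesa-Bianchi et al. (2015) shows. Suppose the learner can inspect instances only through $q$ kernel evaluations per round. Give each instance an independent hidden class, uniform on $[N]$ with $N=4q$. Let $\kappa$ equal $N^{1-\beta}$ within a class and zero across classes. Except with probability $Ne^{-T/(3N)}$, we have $\lambda_i(\boldsymbol K)\le2Ti^{-\beta}$ for all $i$.*

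*Use the absolute loss with labels $\pm N^{-\beta/2}$ given by the parity of the class. A function of norm one fits these labels exactly. Fix the past and the learner's randomness, and consider the prediction it makes when no evaluation finds a match. At most $q$ classes produce a match, so at least $N/4$ classes lead to this prediction and have a label at distance at least $N^{-\beta/2}$ from it. The expected regret is therefore $\Omega(Tq^{-\beta/2})$.*

## 6. Conclusion

We have shown that, for regular kernels of any decay rate $\beta>1$ and arbitrary convex Lipschitz losses, online kernel learning admits $O(\sqrt T)$ regret with constant worst-case time per round and $O(T^{1/\beta})$ space. The trade-off between regret and space is optimal up to the word length at every budget. The method combines an unbiased lazy sketch, a feature mapping of constant depth, and local learners whose regularizers are paid for by the bends of the losses.

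The result concerns fixed input dimension, and its constants grow quickly with $D$ and as $\beta$ approaches one. It does not cover kernels that are accessible only through evaluations, for which Remark 4 rules out constant time. We have not evaluated the algorithm experimentally.
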